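# A SHARP MULTI-POINT COMPARISON OF LIPSCHITZ CONVECTION-DIFFUSION NETWORKS WITH RANDOMIZED SMOOTHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A residual network with injected noise can be modeled as the solution operator of a convection-diffusion equation acting on a base classifier. Sharp estimates for this operator are known for two inputs, whereas generalization and multi-class prediction involve many inputs at once. We prove a sharp comparison for any number of inputs, in any dimension. Suppose that the noise is additive and Gaussian with strength $\sigma$, that the depth is $T$, and that the velocity is Lipschitz with one-sided constant $\gamma$. Then every continuous, one-homogeneous, submodular functional of the output laws is at most its value for randomized smoothing with variance $\sigma^2(1-e^{-2\gamma T})/(2\gamma)$. A linear velocity gives equality, and submodularity is necessary. This determines, on every sample, the largest Gaussian complexity of such a network when its velocity is fixed and its bounded base classifier is arbitrary. We then allow additional anisotropic, state-dependent noise under a mean-square expansion bound, and characterize the functionals for which the comparison survives. Mutual information is one of them, and Gaussian complexity is not.

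## 1 INTRODUCTION

A residual block with injected Gaussian noise is an Euler step for $dX_t=v(X_t,t)\,dt+\sigma\,dW_t$. Averaging a base classifier $f$ over the output gives the solution of a convection-diffusion equation (B. Wang et al., 2020). The paper that motivates this work (Anonymous; see also T. Wang et al., 2024) proposes, on axiomatic grounds, the general model

$$\partial_tu=v\cdot\nabla u+\tfrac12\sum_{i,j}a_{ij}\,\partial_i\partial_ju,\qquad u(\cdot,0)=f. \tag{1}$$

The model contains noise injection, dropout, and randomized smoothing, in which noise is added only to the input (Cohen et al., 2019). That paper studies how diffusion affects robustness and Rademacher complexity, asks how these mechanisms compare, and leaves anisotropic diffusion open.

For two inputs there is a well-developed theory. It includes the isoperimetric and Harnack inequalities of Bakry & Ledoux (1996) and Bakry et al. (2015), the Harnack inequality for multiplicative noise of F.-Y. Wang (2011), and discrete counterparts (Feldman et al., 2018; Altschuler & Chewi, 2023; Bok et al., 2024).

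For many inputs, sharp results are known when noise is added once, after a contraction. They follow from Gaussian comparison (Kahane, 1986), and include the monotonicity of the Wills functional (Mourtada, 2023) and of entropy (Aishwarya & Li, 2024). When noise alternates with nonlinear layers, the output laws are no longer Gaussian and those arguments do not apply directly. Covering arguments do apply to noisy compositions (Fathollah Pour & Ashtiani, 2022), but they do not identify an extremal network.

We therefore ask which network, at a given noise level and rate of expansion, retains the most about a finite set of inputs. For additive noise, one network is extremal for all input sets and all submodular criteria at once, and it is equivalent to randomized smoothing.

The proof splits each layer into a Gaussian observation of its input and a map that no longer involves the additive noise, except through a common translation. Shifting the noise in this way is the device behind the two-point estimates of Arnaudon et al. (2006) and Feldman et al. (2018). With many inputs, each observation changes their relative weights. We handle this by carrying a Gaussian comparison, valid for all weights, backward through the layers.

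Our contributions are as follows.

- We prove the multi-point comparison for Lipschitz velocities and additive Gaussian noise. The noise may be anisotropic or degenerate, provided a matrix expansion bound holds. There is also a version for finite depth.
- With additional state-dependent noise, we prove the sharp comparison for mutual information under a mean-square expansion bound. This covers every uniformly elliptic equation (1) with Lipschitz coefficients.
- For both kinds of noise, we determine exactly which continuous one-homogeneous functionals obey the comparison.
- We deduce sharp limits on multi-class prediction. For additive noise and fixed coefficients, we find the exact worst-case Gaussian complexity and, for data with i.i.d. coordinates, the exact exponential threshold for the sample size.

## 2 MAIN RESULTS

We first state the comparison and its converse. We then specialize it to several architectures and apply it to robustness and generalization.

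### 2.1 General form of the comparison

Consider the equation in $\mathbb R^d$

$$dX_t=v(X_t,t)\,dt+C(t)\,dW_t+\sum_{k}\beta_k(X_t,t)\,dW_t'^{\,k},\qquad X_0=x, \tag{2}$$

where $W$ and $W'$ are independent finite-dimensional Brownian motions. Let $P(x)$ be the law of $X_T$, and put $Pf(x)=\mathbb Ef(X_T)$. Then $Pf$ is the solution of (1) at time $T$, with $a=CC^\top+\sum_k\beta_k\beta_k^\top$ and with the coefficients read backward in time. The noise is *additive* if every $\beta_k$ vanishes. We write $|h|_G^2=\langle Gh,h\rangle$, and $Z$ always denotes an independent standard Gaussian vector.

**[Regularity]** The coefficients are continuous, and $v$ and $\beta_k$ are Lipschitz in $x$, uniformly in $t$.

**[Expansion Bound]** There is a $C^1$ path of symmetric matrices $\Sigma(t)$, positive definite for $t<T$, with $\Sigma(T)=0$ and the following property. With $G=\Sigma(t)^{-1}$ and $h=x-y$, for all $x,y$ and $t<T$,

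$$2\langle Gh,v(x,t)-v(y,t)\rangle+\sum_k|\beta_k(x,t)-\beta_k(y,t)|_G^2+\langle\dot Gh,h\rangle\le|C^\top Gh|^2. \tag{3}$$

The matrix $\Sigma(t)$ measures, at depth $t$, the noise that the later layers are guaranteed to supply. The main case is $C=\sigma I$ with $\sigma>0$ and

$$2\langle h,v(x,t)-v(y,t)\rangle+\sum_k|\beta_k(x,t)-\beta_k(y,t)|^2\le2\gamma|h|^2 \tag{4}$$

for some $\gamma\in\mathbb R$. Under [Regularity], we call this a **$(\sigma,\gamma)$-network**. It satisfies (3) with $\Sigma(t)=\sigma^2\int_0^{T-t}e^{-2\gamma r}dr\cdot I$. Thus $\Sigma(0)=s^2I$, where

$$s^2=\sigma^2\,\frac{1-e^{-2\gamma T}}{2\gamma}\qquad(s^2=\sigma^2T\text{ if }\gamma=0). \tag{5}$$

A **gauge** is a continuous function $F:[0,\infty)^n\to\mathbb R$ with $F(\lambda p)=\lambda F(p)$ for $\lambda\ge0$. For finite measures $\mu_1,\dots,\mu_n$ dominated by $\nu$, set

$$F[\mu_i]=\int F\Big(\frac{d\mu_1}{d\nu},\dots,\frac{d\mu_n}{d\nu}\Big)d\nu .$$

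This does not depend on $\nu$. Let $\mathcal E_n$ be the closed convex cone of matrices $D_{ij}=|\theta_i-\theta_j|^2$, where the $\theta_i$ lie in any Euclidean space. Define

$$Q_DF(p)=F[p_i\,\mathcal N(\theta_i,I)]=\mathbb E\,F\big((p_ie^{\langle\theta_i,Z\rangle-|\theta_i|^2/2})_{i\le n}\big).$$

By invariance under rigid motions, this depends on the points only through $D$. We use two properties of gauges.

**[Submodularity]** $F(p\vee q)+F(p\wedge q)\le F(p)+F(q)$, where the maximum and minimum are coordinatewise. For smooth $F$ this means $\partial_i\partial_jF\le0$ for $i\ne j$.

**[Gaussian Concavity]** For every $p$, the function $D\mapsto Q_DF(p)$ is concave on $\mathcal E_n$.

The following gauges are submodular.

| $F(p)$ | Quantity it measures |
|---|---|
| $(p_1-\lambda p_2)_+$, $\lambda\ge 0$ | robustness between two inputs |
| $\max_ip_i$ | Bayes accuracy |
| $-\min_ip_i$ | minus the mass shared by all the laws |
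| $(\sum_ip_i^2)^{1/2}$ | Gaussian complexity |
| $F_{\rm ent}(p)=\sum_ip_i\log(p_i/\sum_jp_j)$ | minus conditional entropy |

**Theorem 1.** *Assume [Regularity] and [Expansion Bound], and let $F$ be a submodular gauge. Suppose that the noise is additive, or that $F$ satisfies [Gaussian Concavity]. Then, for all $x_1,\dots,x_n\in\mathbb R^d$ and $p\in[0,\infty)^n$,*

$$F[p_i\,P(x_i)]\le F[p_i\,\mathcal N(x_i,\Sigma(0))]. \tag{6}$$

*Equality holds if the noise is additive, $v$ is linear in $x$, and (3) is an identity. Among $(\sigma,\gamma)$-networks, $v(x,t)=\gamma x$ is such a case.*

*The gauge $F_{\rm ent}$ satisfies [Gaussian Concavity]. Consequently, whether or not the noise is additive, every random input $X_0$ independent of the noise satisfies the mutual information bound*

$$I(X_0;X_T)\le I\big(X_0;X_0+\Sigma(0)^{1/2}Z\big). \tag{7}$$

The two conditions on $F$ are also necessary.

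**Theorem 2.** *Let $F$ be a gauge and $T=1$.*

*(a) If (6) holds for all additive $(\sigma,0)$-networks, for every $\sigma$, dimension, and choice of inputs and weights, then $F$ is submodular.*

*(b) If the same is true for all $(\sigma,0)$-networks, then $F$ also satisfies [Gaussian Concavity].*

Theorem 1 is proved in Appendix A and Theorem 2 in Appendix B.

**Remark 1.** The comparison for $n$ laws does not follow from the comparisons for their pairs. Take $s=1$ and $x_i=re_i\in\mathbb R^n$, with $\sqrt2\,r=\sqrt{2\log n}+1$. Let $\mu_i=\frac12\delta_i+\frac12\mathrm{Unif}\{1,\dots,n\}$, and let $\Phi$ be the standard normal distribution function. Every nonempty proper subset $A$ satisfies $\Phi^{-1}(\mu_i(A))-\Phi^{-1}(\mu_j(A))\le\sqrt2\,r$, so every pair obeys the Gaussian two-point bound. Yet $i$ can be recovered from $\mu_i$ with probability at least $1/2$. From $x_i+Z$ this probability tends to zero, because the largest noise coordinate is about $\sqrt{2\log n}$.

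### 2.2 Several models

**Gaussian noise injection.** If $v$ is $\ell$-Lipschitz, we may take $\gamma=\ell$. Then $s^2\ge\sigma^2T/(1+2\ell T)$, so there is no exponential loss in depth.

**Dropout with added Gaussian noise.** For keep probability $\alpha$, the dropout model of (Anonymous) has $\beta_k=\sqrt{(1-\alpha)/\alpha}\;v_ke_k$. After adding $\sigma\,dW$, it is a $(\sigma,\gamma)$-network with $\gamma=\ell+\frac{1-\alpha}{2\alpha}\ell^2$.

**General anisotropic diffusion.** Suppose that $a\succeq2\sigma^2I$ is continuous, and $\ell_a$-Lipschitz in $x$ in the Frobenius norm. Let the $\beta_k$ be the columns of $(a-\sigma^2I)^{1/2}$. The square root is $(2\sigma)^{-1}$-Lipschitz in this norm on matrices $\succeq\sigma^2I$. Hence (4) holds with $\gamma=\ell+\ell_a^2/(8\sigma^2)$.

**Degenerate noise.** Let the noise be additive and $v=Mx+Cb(x,t)$, with $M,C$ constant and $b$ continuous and $\ell$-Lipschitz in $x$. Suppose that $\Sigma_0(t)=\int_0^{T-t}e^{-rM}CC^\top e^{-rM^\top}dr$ is positive definite for $t<T$. An example is a momentum network with noise only in the momentum. Appendix A shows that (3) holds with

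$$\Sigma=\Sigma_0/\lambda,\qquad\lambda(t)=2+2\ell^2\|\Sigma_0(0)\|(T-t).$$

**Finite depth.** The comparison does not require a continuum limit, and the widths may vary between layers.

**Theorem 3.** *Let $X_l=\phi_l(X_{l-1})+\sigma_lZ_l$ for $l=1,\dots,L$, with $\sigma_l\ge0$ not all zero. Assume that the random maps $\phi_l$ and the standard Gaussian vectors $Z_l$ are all independent, and that $\mathbb E|\phi_l(x)-\phi_l(y)|^2\le\kappa_l^2|x-y|^2$ with $\kappa_l>0$. Let $F$ be a submodular gauge. If the $\phi_l$ are deterministic, or $F$ satisfies [Gaussian Concavity], then the laws of $X_L$ satisfy (6) with*

$$\Sigma(0)=\sum_{l=1}^L\frac{\sigma_l^2}{(\kappa_1\cdots\kappa_l)^2}\,I.$$

The proof is in Appendix A.

### 2.3 Robustness guarantee

Let $f=(f^1,\dots,f^k)$ be a Borel base classifier with values in the probability simplex, and let $u=Pf$. Write $\varphi_s$ for the density of $\mathcal N(0,s^2I)$, and $w(A)=\mathbb E\sup_{z\in A}\langle z,Z\rangle$ for Gaussian width.

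**Theorem 4.** *Consider a $(\sigma,\gamma)$-network, with $s$ given by (5). Let $x_1,\dots,x_k$ be inputs and $p$ a probability vector.*

*(a) Let $J$ have law $p$. The cross-entropy of a noisy forward pass is bounded below by a conditional entropy:*
$$\sum_jp_j\,P(-\log f^j)(x_j)\ge H(J\mid x_J+sZ).$$

*In the remaining parts, assume that the noise is additive.*

*(b) The mean confidence satisfies*
$$\sum_jp_ju^j(x_j)\le\int\max_jp_j\varphi_s(y-x_j)\,dy.$$

*(c) For all $x,x'$ and $j$,*
$$u^j(x')\le\Phi\big(\Phi^{-1}(u^j(x))+|x-x'|/s\big).$$

*(d) Draw independent standard exponential variables $E_1,\dots,E_k$ once, and predict $\hat y(x)=\arg\max_ju^j(x)/E_j$, so that $\hat y(x)$ has law $u(x)$. For every $x$ and every nonempty compact set $A\subset\{|z|\le R\}$,*
$$\mathbb P(\hat y\text{ is constant on }x+A)\ge\exp\Big(-\frac{2w(A)}s-\frac{R^2}{2s^2}\Big).$$

*The bounds in (a) and (b) are attained by the additive network $v=\gamma x$ with suitable base classifiers.*

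The proof is in Appendix C. Parts (a) and (b) hold however the coefficients and the classifier were trained, as long as (4) holds. Averaging them over any coupling of the class-conditional distributions gives bounds for general labeled data. Part (d) applies to an attacker who knows the random seed, and it does not depend on the number of classes.

Part (c) is the known two-point case (Bakry & Ledoux, 1996; Bakry et al., 2015). It gives the certified radius $\frac s2(\Phi^{-1}(p_A)-\Phi^{-1}(p_B))$, where $p_A$ and $p_B$ are the two largest scores. Half-space classifiers attain this radius when $v=\gamma x$. At fixed scores the optimal radius is therefore linear in $\sigma$. We do not use the estimate with the factor $e^{\sigma^2T}$ stated in (Anonymous).

### 2.4 Generalization gap

Fix the coefficients and let the base classifier vary:

$$\mathcal G_P=\{Pf:\ f\text{ Borel},\ |f|\le1\}.$$

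The results of this subsection do not cover a velocity that is itself fitted to the labels. For a sample $S=(x_1,\dots,x_N)$ and independent uniform signs $\varepsilon_i$, the Rademacher complexity is

$$\mathcal R_S(P)=\frac1N\,\mathbb E\sup_{g\in\mathcal G_P}\sum_i\varepsilon_ig(x_i).$$

The Gaussian complexity $\Gamma_S(P)$ is defined in the same way with standard Gaussian $\varepsilon_i$. Put

$$\rho_s(S)=\frac1N\int\Big(\sum_i\varphi_s(y-x_i)^2\Big)^{1/2}dy.$$

**Theorem 5.** *Let $s$ be given by (5), and let $R=\max_i|x_i|$.*

*(a) The maximum of $\Gamma_S(P)$ over additive $(\sigma,\gamma)$-networks is exactly $\sqrt{2/\pi}\,\rho_s(S)$. Every such network satisfies*
$$\mathcal R_S(P)\le\rho_s(S)\le N^{-1/2}\min\big\{e^{w(S)/(2s)},\,e^{R^2/(2s^2)}\big\},$$
*and $v=\gamma x$ gives $\mathcal R_S(P)\ge\rho_s(S)/\sqrt2$.*

*(b) Suppose that all coordinates of all the $x_i$ are independent copies of a real random variable $\xi$ with finite variance. Put $I_*=I(\xi;\xi+sZ)$ and $N=\lceil e^{\alpha d}\rceil$ with $\alpha>0$. As $d\to\infty$, the supremum of $\mathcal R_S(P)$ over additive $(\sigma,\gamma)$-networks tends in probability to $0$ if $\alpha>I_*$, and to $1$ if $\alpha<I_*$.*

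*(c) Let $N\ge3$, and let $J$ be uniform on $\{1,\dots,N\}$. Every $(\sigma,\gamma)$-network, additive or not, satisfies*
$$\mathcal R_S(P)\le N^{-1/4}+\frac{2\big(I(J;x_J+sZ)+\log2\big)}{\log N},\qquad I(J;x_J+sZ)\le\frac{R^2}{2s^2}.$$
*Conversely, there is a $(1,0)$-network in dimension $N$, with $T=1$, and a sample with $R=1$ such that*
$$\mathcal R_S(P)\ge\frac{c}{\log N\sqrt{\log\log N}},$$
*where $c>0$ is universal.*

The proof is in Appendix D. On a fixed ball, the dimension-free rate is $N^{-1/2}$ for additive noise. For state-dependent noise subject only to (4), it is $1/\log N$ up to a factor $\sqrt{\log\log N}$. In particular, no positive variance in place of $s^2$ makes the comparison of Gaussian complexities hold throughout the second class.

## 3 CONCLUDING REMARKS

Under the expansion bound, additive noise spread through nonlinear layers is dominated by one step of randomized smoothing, for exactly the submodular gauges. When state-dependent noise is also present, Gaussian concavity is the exact additional requirement, and mutual information satisfies it. Two cases lie outside these results: noise with no additive Gaussian part, such as pure dropout, and complexity bounds in which the velocity depends on the labels.

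## REFERENCES

G. Aishwarya and D. Li. The Kneser–Poulsen phenomena for entropy. arXiv:2409.03664, 2024.

J. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520, 2023.

O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.

Anonymous. A framework of deep neural networks via the solution operator of partial differential equations. Manuscript under double-blind review.

M. Arnaudon, A. Thalmaier, and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 130, 2006.

D. Bakry, I. Gentil, and M. Ledoux. On Harnack inequalities and optimal transportation. *Ann. Sc. Norm. Super. Pisa*, 14, 2015.

D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 123, 1996.

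J. Bok, W. Su, and J. Altschuler. Shifted interpolation for differential privacy. *ICML*, 2024.

G. Choquet. Theory of capacities. *Ann. Inst. Fourier*, 5, 1954.

J. Cohen, E. Rosenfeld, and Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

A. Fathollah Pour and H. Ashtiani. Benefits of additive noise in composing classes with bounded capacity. arXiv:2206.07199, 2022.

V. Feldman, I. Mironov, K. Talwar, and A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.

T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 39, 1993.

J.-P. Kahane. Une inégalité du type de Slepian et Gordon sur les processus gaussiens. *Israel J. Math.*, 55, 1986.

J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

M. Payaró and D. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory*, 55, 2009.

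S. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 58, 1976.

R. Vitale. The Wills functional and Gaussian processes. *Ann. Probab.*, 24, 1996.

B. Wang, B. Yuan, Z. Shi, and S. Osher. EnResNet: ResNets ensemble via the Feynman–Kac formalism for adversarial defense and beyond. *SIAM J. Math. Data Sci.*, 2, 2020.

F.-Y. Wang. Harnack inequality for SDE with multiplicative noise and extension to Neumann semigroup on nonconvex manifolds. *Ann. Probab.*, 39, 2011.

T. Wang, C. Bao, and Z. Shi. Convection-diffusion equation: a theoretically certified framework for neural networks. arXiv:2403.15726, 2024.

## APPENDIX

## A PROOFS OF THEOREMS 1 AND 3

**Step 1. Properties of gauges.** Any gauge can be approximated uniformly on the simplex by Lipschitz gauges. Hence $F[\mu_i]$ is continuous in total variation, and $Q_DF(p)$ is continuous in $(D,p)$. It is also bounded in $D$. The function $Q_DF$ is itself a gauge, and Fubini's theorem gives

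$$Q_{D'}Q_DF=Q_{D+D'}F. \tag{8}$$

Call $F$ *smooth* if $y\mapsto F(e^{y_1},\dots,e^{y_n})$ is $C^\infty$ and each of its derivatives grows at most exponentially. For any gauge $F$, the gauges

$$F_\epsilon(p)=\mathbb EF(p_1e^{\epsilon Z_1},\dots,p_ne^{\epsilon Z_n}) \tag{9}$$

are smooth and converge to $F$ uniformly on the simplex. They are submodular if $F$ is. For smooth $F$, put $A_{ij}=p_ip_j\partial_i\partial_jF$. By homogeneity, $\sum_jA_{ij}=0$ for each $i$.

**Lemma 1.** *A submodular gauge has the form $F(p)=\sup_l\langle c_l,p\rangle$ for a sequence $c_l\in\mathbb R^n$. For finite measures on a Euclidean space,*

$$F[\mu_i]=\sup_c\sum_i\int c^i\,d\mu_i, \tag{10}$$

*where $c$ ranges over continuous maps into the convex hull of finitely many $c_l$. In particular, $F[\cdot]$ is lower semicontinuous under weak convergence.*

*Proof.* Convexity of such functions goes back to Choquet (1954). For smooth $F$ and positive $p$, it follows from

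$$\sum_{i,j}z_iz_j\,\partial_i\partial_jF=-\frac12\sum_{i\ne j}A_{ij}\Big(\frac{z_i}{p_i}-\frac{z_j}{p_j}\Big)^2\ge0.$$

The general case follows by (9). A continuous, convex, one-homogeneous function on the closed orthant is a countable supremum of linear functions. Monotone convergence then gives (10) with Borel maps taking finitely many of the values $c_l$. Such a map can be approximated in $L^1(\sum_i\mu_i)$ by continuous maps, which we project onto the convex hull of its values. ∎

**Step 2. Gaussian interpolation.** Part (a) of the next lemma is a form of Kahane's (1986) inequality. Part (b) is a form of the concavity theorem of Payaró & Palomar (2009). We prove both.

**Lemma 2.** *(a) If $F$ is a submodular gauge and $D,D'\in\mathcal E_n$ satisfy $D\le D'$ entrywise, then $Q_DF\le Q_{D'}F$.*

*(b) $F_{\rm ent}$ satisfies [Gaussian Concavity].*

*Proof.* By continuity, assume that $p$ is positive. Let $F$ be smooth. Let $V,V'$ be Gram matrices of point sets realizing $D,D'$, and let $Y,Y'$ be independent centered Gaussian vectors with these covariances. Put $B=D'-D$ and $\dot V=V'-V$. Then $Q_{D+rB}F(p)=\mathbb Eg(y_r)$, where $g(y)=F(e^y)$ and

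$$y_r=\log p+\sqrt{1-r}\,Y+\sqrt r\,Y'-\tfrac12\operatorname{diag}(V+r\dot V).$$

By Gaussian integration by parts, the derivative in $r$ is

$$\tfrac12\,\mathbb E\sum_{i,j}\dot V_{ij}(\partial_i\partial_jg-\delta_{ij}\partial_ig)(y_r)=\tfrac12\,\mathbb E\sum_{i,j}\dot V_{ij}A_{ij}(e^{y_r}).$$

We have $B_{ij}=\dot V_{ii}+\dot V_{jj}-2\dot V_{ij}$, and the rows of $A$ sum to zero. Therefore

$$\frac d{dr}Q_{D+rB}F=Q_{D+rB}\mathcal L_BF,\qquad\mathcal L_BF=-\frac14\sum_{i\ne j}B_{ij}\,p_ip_j\,\partial_i\partial_jF. \tag{11}$$

This proves (a) for smooth $F$, and (9) gives the general case.

For (b), let $m=\sum_ip_i$ and $q=p/m$. The gauge $F_{\rm ent}$ is smooth, with $\partial_i\partial_jF_{\rm ent}=-1/m$ for $i\ne j$. Hence $\mathcal L_BF_{\rm ent}=\langle Bp,p\rangle/(4m)$, which is again a smooth gauge. Its Hessian is $\tilde B/(2m)$, where

$$\tilde B_{ij}=B_{ij}-(Bq)_i-(Bq)_j+\langle Bq,q\rangle.$$

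Since $\tilde Bq=0$ and $B_{ii}=0$,

$$\mathcal L_B^2F_{\rm ent}=-\frac m8\sum_{i,j}q_iq_jB_{ij}\tilde B_{ij}=-\frac m8\sum_{i,j}q_iq_j\tilde B_{ij}^2\le0.$$

Applying (11) twice proves concavity along every segment in $\mathcal E_n$. ∎

**Step 3. One layer.** Fix a submodular gauge $F$. For a positive definite matrix $G$, call a Markov kernel $K$ between Euclidean spaces *$G$-dominated* if

$$F[p_iK(x_i)]\le Q_DF(p),\qquad D_{ij}=|x_i-x_j|_G^2,$$

for all inputs $x_i$ and **all weights** $p$.

**Lemma 3.** *Let $K$ be $G'$-dominated, and let $U$ be a matrix. Consider the layer*

$$x\mapsto\psi_\omega(x)+U\big(m_\omega(x)+Z\big),$$

*where the random maps $\psi_\omega,m_\omega$ are independent of $Z$ and satisfy, for all $x,y$,*

$$\mathbb E\big[|\psi_\omega(x)-\psi_\omega(y)|_{G'}^2+|m_\omega(x)-m_\omega(y)|^2\big]\le|x-y|_G^2. \tag{12}$$

*Suppose that these maps are deterministic, or that $F$ satisfies [Gaussian Concavity]. Then the kernel $\tilde K$ given by this layer followed by $K$ is $G$-dominated.*

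*Proof.* Fix the inputs and weights, and define two random elements of $\mathcal E_n$:

$$D^\psi_{ij}=|\psi_\omega(x_i)-\psi_\omega(x_j)|_{G'}^2,\qquad D^m_{ij}=|m_\omega(x_i)-m_\omega(x_j)|^2.$$

Let $c$ be a test map from (10). For the input $x_i$, use $z=m_\omega(x_i)+Z$ as the variable of integration. With $p_i(z)=p_i\varphi_1(z-m_\omega(x_i))$, we get

$$\sum_ip_i\,\tilde Kc^i(x_i)=\mathbb E_\omega\int\sum_ip_i(z)\,Kc^i\big(\psi_\omega(x_i)+Uz\big)\,dz.$$

For fixed $(\omega,z)$, apply the domination of $K$ to the points $\psi_\omega(x_i)+Uz$ with the weights $p_i(z)$. The translation $Uz$ is common to all the points, so their matrix of squared $G'$-distances is $D^\psi$ for every $z$. The right-hand side is therefore at most

$$\mathbb E_\omega\int Q_{D^\psi}F(p(z))\,dz=\mathbb E_\omega Q_{D^m}Q_{D^\psi}F(p)=\mathbb E_\omega Q_{D^\psi+D^m}F(p),$$

where we used (8).

This is at most $Q_{\bar D}F(p)$, with $\bar D=\mathbb E(D^\psi+D^m)\in\mathcal E_n$. For deterministic maps there is nothing to prove, and otherwise it is Jensen's inequality. By (12), $\bar D_{ij}\le|x_i-x_j|_G^2$. Apply Lemma 2(a) and take the supremum over $c$. ∎

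**Step 4. Proof of Theorem 3.** Add independent $\mathcal N(0,\epsilon I)$ noise to the output. This last operation is $\epsilon^{-1}I$-dominated. Define

$$s_L^2=\epsilon,\qquad s_{l-1}^2=(\sigma_l^2+s_l^2)/\kappa_l^2.$$

Write layer $l$ as in Lemma 3, with

$$U=\sigma_lI,\qquad m=\frac{\sigma_l}{\sigma_l^2+s_l^2}\,\phi_l,\qquad\psi=\frac{s_l^2}{\sigma_l^2+s_l^2}\,\phi_l.$$

For $G'=s_l^{-2}I$, the left-hand side of (12) equals

$$\frac{\mathbb E|\phi_l(x)-\phi_l(y)|^2}{\sigma_l^2+s_l^2}\le\frac{|x-y|^2}{s_{l-1}^2}.$$

By backward induction, the perturbed network is $s_0^{-2}I$-dominated. Let $\epsilon\to0$, using Lemma 1 on the left of (6) and continuity in $D$ on the right. ∎

**Step 5. Proof of (6).** Fix $T'<T$ and divide $[0,T']$ into steps of length $\tau$. The Euler step for (2) at time $t$ has the form in Lemma 3, with

$$U=\sqrt\tau\,C,\qquad m(x)=\sqrt\tau\,C^\top Gx,$$

$$\psi_\omega(x)=x+\tau\big(v(x,t)-CC^\top Gx\big)+\sqrt\tau\sum_k\omega_k\beta_k(x,t).$$

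Here $C$ and $G$ are evaluated at $t$, and the $\omega_k$ are independent standard Gaussian variables. For additive noise, $\psi$ is deterministic.

Write $\delta v=v(x,t)-v(y,t)$, and define $\delta\beta_k$ likewise. For $G'=G(t+\tau)$, the left-hand side of (12) is

$$|h|_G^2+\tau\Big(\langle\dot Gh,h\rangle+2\langle Gh,\delta v\rangle+\sum_k|\delta\beta_k|_G^2-|C^\top Gh|^2\Big)+o(\tau)|h|^2.$$

The error is uniform in $x,y,t$, by [Regularity] and because $G$ is $C^1$ on $[0,T']$. By (3), this expression is at most $(1+\tau\eta_\tau)|h|_{G(t)}^2$, where $\eta_\tau\ge0$ and $\eta_\tau\to0$.

Suppose that the part of the scheme after time $t+\tau$ is $\lambda G(t+\tau)$-dominated, with $\lambda\ge1$. Replacing $G'$ by $\lambda G'$ multiplies the left-hand side of (12) by at most $\lambda$. Lemma 3 therefore shows that the part after time $t$ is $\lambda(1+\tau\eta_\tau)G(t)$-dominated.

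Start this induction with the kernel $x\mapsto\mathcal N(x,\Sigma(T'))$, which is $G(T')$-dominated. The Euler scheme followed by this kernel is then $e^{T'\eta_\tau}G(0)$-dominated. The scheme converges in law as $\tau\to0$. By Lemma 1, the kernel

$$x\mapsto\operatorname{Law}\big(X_{T'}+\Sigma(T')^{1/2}Z\big)$$

is $G(0)$-dominated. These laws converge weakly to $P(x)$ as $T'\uparrow T$, and a second use of Lemma 1 proves (6).

For the equality case, let $v=M(t)x$ and let $\Psi_t$ be its flow. Equality in (3) means $\dot\Sigma=M\Sigma+\Sigma M^\top-CC^\top$. Together with $\Sigma(T)=0$, this gives

$$\Sigma(0)=\int_0^T\Psi_t^{-1}CC^\top\Psi_t^{-\top}dt.$$

Thus $\Psi_T^{-1}X_T$ has law $\mathcal N(x,\Sigma(0))$. An invertible linear map of the output does not change $F[\cdot]$.

**Step 6. Proof of (7).** If $J$ has law $p$ and $Y$ has conditional law $\mu_J$, then $F_{\rm ent}[p_i\mu_i]=-H(J\mid Y)$. Hence (6) and Lemma 2(b) give (7) for finitely supported inputs.

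For a general input law $\mu$, let $I_P(\mu)$ and $I_{\mathcal N}(\mu)$ denote the two sides of (7). Let $\mu_n$ be the empirical law of $n$ independent samples from $\mu$. The map $x\mapsto P(x)$ is weakly continuous, and relative entropy is jointly lower semicontinuous. So $I_P(\mu)\le\liminf I_P(\mu_n)$ almost surely. Fatou's lemma and concavity of mutual information in the input law give

$$I_P(\mu)\le\liminf\mathbb E\,I_{\mathcal N}(\mu_n)\le I_{\mathcal N}(\mu).$$

This completes the proof of Theorem 1. ∎

**The degenerate model of Section 2.2.** The matrix $G_0=\Sigma_0^{-1}$ satisfies

$$\dot G_0+M^\top G_0+G_0M=G_0CC^\top G_0.$$

Put $G=\lambda G_0$ and $z=C^\top G_0h$. The left-hand side of (3) minus its right-hand side is at most

$$(\lambda-\lambda^2)|z|^2+2\lambda\ell|z||h|+\dot\lambda|h|_{G_0}^2\le2\ell^2|h|^2+\dot\lambda|h|_{G_0}^2\le0.$$

The first inequality uses $\lambda\ge2$. The second uses $|h|^2\le\|\Sigma_0(0)\|\,|h|_{G_0}^2$.

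## B PROOF OF THEOREM 2

We first show that a network can act on its input before the additive noise has any effect.

**Lemma 4.** *Let $b,\beta$ be time-independent Lipschitz vector fields satisfying (4) with $\gamma=0$. Let $Y_r$ solve $dY=b(Y)\,dr+\beta(Y)\,dW'$ with $Y_0=x$. For each $r,\sigma>0$, there is a sequence of $(\sigma,0)$-networks with $T=1$ whose output laws converge in total variation to that of $Y_r+\sigma Z$, for every $x$. These networks are additive if $\beta=0$.*

*Proof.* Take a continuous function $\lambda\ge0$ supported in $[0,\eta]$, with integral $r$. Use the coefficients $\lambda(t)b$ and $\sqrt{\lambda(t)}\,\beta$. Let $\tilde X$ solve the same equation without the term $\sigma\,dW$. By a time change, $\tilde X_\eta$ has the law of $Y_r$. Itô's formula and (4) give

$$\mathbb E|X_\eta-\tilde X_\eta|^2\le\sigma^2d\,\eta.$$

The output $X_1$ has the law of $X_\eta+\sigma\sqrt{1-\eta}\,Z$. Its density therefore converges pointwise as $\eta\to0$, and Scheffé's lemma applies. ∎

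The hypotheses of Theorem 2 hold for all weights, so they pass from $F$ to the averages $F_\epsilon$ in (9). Both conclusions pass back to the limit. We may thus assume that $F$ is smooth, and we fix a positive vector $p$.

*Proof of (a).* Take $x_i=e_i\in\mathbb R^n$. For $\kappa>0$, put $z_1=e_2-\kappa e_1$ and $z_i=-\kappa e_i$ for $i\ge2$. For $i\ne j$,

$$\langle z_i-z_j,e_i-e_j\rangle=\begin{cases}-1-2\kappa,&\{i,j\}=\{1,2\},\\-2\kappa,&\text{otherwise.}\end{cases}$$

For small $\delta>0$, the map $e_i\mapsto e_i+\delta z_i$ is therefore 1-Lipschitz. By Kirszbraun's theorem it has a 1-Lipschitz extension $\phi$ to $\mathbb R^n$. The field $b=\phi-\mathrm{id}$ satisfies (4) with $\gamma=0$ and $\beta=0$.

Let $D(r)$ be the matrix of squared distances of the points after they flow along $b$ for time $r$. Lemma 4 and the hypothesis give

$$Q_{D(r)/\sigma^2}F(p)\le Q_{D(0)/\sigma^2}F(p).$$

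By (11), $Q_{\epsilon D}F=F+\epsilon\mathcal L_DF+o(\epsilon)$. Letting $\sigma\to\infty$ yields $\mathcal L_{D(r)-D(0)}F(p)\le0$. Divide by $r$ and let $r\to0$ to obtain

$$\sum_{i\ne j}\langle z_i-z_j,e_i-e_j\rangle\,p_ip_j\,\partial_i\partial_jF(p)\ge0.$$

Letting $\kappa\to0$ gives $\partial_1\partial_2F(p)\le0$. The same argument applies to every pair of indices.

*Proof of (b).* Let $D^0,D^1\in\mathcal E_n$ be realized by points $\theta_i^0$ and $\theta_i^1$. On states $(x^0,x^1,y)$ with $y\in\mathbb R$, use

$$b=-\tfrac12(x^0,x^1,0),\qquad\beta=(x^0,-x^1,\Lambda),$$

where $\Lambda>0$ is constant. These fields satisfy (4) with $\gamma=0$. Starting from $(\theta^0_i,\theta^1_i,0)$, the solution is

$$Y_r=(e^{\zeta-r}\theta_i^0,\ e^{-\zeta-r}\theta_i^1,\ \Lambda\zeta),\qquad\zeta\sim\mathcal N(0,r).$$

Apply Lemma 4 with $\sigma=1$. Then divide the last output coordinate by $\Lambda$ and let $\Lambda\to\infty$, so that this coordinate reveals $\zeta$. By part (a), Lemma 1 applies to this weak limit. With $g(a_0,a_1)=Q_{a_0D^0+a_1D^1}F(p)$, we obtain

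$$\mathbb E\,g(e^{2\zeta-2r},e^{-2\zeta-2r})\le g(1,1).$$

The function $g$ is bounded, and smooth near $(1,1)$. Its two random arguments have mean $1$, variance $e^{4r}-1$, and covariance $e^{-4r}-1$. Taylor expansion as $r\to0$ gives

$$(\partial_{a_0}-\partial_{a_1})^2g(1,1)\le0.$$

Now take any segment $(D_\theta)_{0\le\theta\le1}$ in $\mathcal E_n$ and any $\theta\in(0,1)$. Choose $D^0=\frac12D_{\theta-\epsilon}$ and $D^1=\frac12D_{\theta+\epsilon}$ for small $\epsilon>0$. The last inequality becomes $\partial_\theta^2Q_{D_\theta}F(p)\le0$. ∎

## C PROOF OF THEOREM 4

(a) Start the network at $x_J$. By Gibbs' inequality, the cross-entropy is at least $H(J\mid X_T)$. Theorem 1 with $F_{\rm ent}$ gives $H(J\mid X_T)\ge H(J\mid x_J+sZ)$. Both steps are equalities when $v=\gamma x$ and $f$ is the posterior law of $J$.

(b) Since $f^j\ge0$ and $\sum_jf^j=1$, the left-hand side is at most $F[p_jP(x_j)]$ with $F=\max$. Apply Theorem 1. Both steps are equalities when $v=\gamma x$ and $f$ selects the most probable label.

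(c) Put $\delta=|x-x'|/s>0$. For $b\in\mathbb R$, let $\lambda=e^{-\delta b-\delta^2/2}$. Theorem 1 with $F=(p_1-\lambda p_2)_+$ gives

$$u^j(x')-\lambda u^j(x)\le\int\big(\varphi_s(y-x')-\lambda\varphi_s(y-x)\big)_+dy=\Phi(b+\delta)-\lambda\Phi(b).$$

Choose $b=\Phi^{-1}(u^j(x))$. If $u^j(x)=0$, let $b\to-\infty$ instead. If $u^j(x)=1$, the claim is trivial.

(d) We use the inequality of Vitale (1996): for any finite set of vectors $z_j$,

$$\int\max_j\varphi_s(y-z_j)\,dy=\mathbb E\max_je^{\langle z_j,Z\rangle/s-|z_j|^2/(2s^2)}\le e^{w(\{z_j\})/s}. \tag{13}$$

By (c), $u$ is continuous. Let $\overline u^j$ and $\underline u^j$ be the maximum and minimum of $u^j$ on $x+A$. Apply Theorem 1 with $F=\max$ at the $k$ maximizers. Together with (13), this gives

$$\sum_j\overline u^j\le e^{w(A)/s}.$$

Next apply it with $F=-\min$ at the $k$ minimizers $x+z_j$. By Jensen's inequality,

$$\sum_j\underline u^j\ge\mathbb E\min_je^{\langle z_j,Z\rangle/s-|z_j|^2/(2s^2)}\ge e^{-w(A)/s-R^2/(2s^2)}.$$

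The last step is the usual coupling by exponential clocks (see Angel & Spinka, 2019). The prediction equals $j$ throughout $x+A$ whenever $\underline u^j/E_j>\overline u^l/E_l$ for all $l\ne j$. This event has probability at least $\underline u^j/\sum_l\overline u^l$. The events for different $j$ are disjoint, and summing proves (d). ∎

## D PROOF OF THEOREM 5

Let $g=(g_1,\dots,g_N)$ be the densities of the laws $P(x_i)$ with respect to a common measure $\nu$. For real $\varepsilon_i$,

$$\sup_{|f|\le1}\sum_i\varepsilon_iPf(x_i)=\int\Big|\sum_i\varepsilon_ig_i\Big|\,d\nu.$$

Put $\rho(P)=N^{-1}\int\|g\|_2\,d\nu$. Averaging over the $\varepsilon_i$ gives

$$\Gamma_S(P)=\sqrt{2/\pi}\,\rho(P),\qquad\max\Big\{\frac{\rho(P)}{\sqrt2},\ \frac1N\int\max_ig_i\,d\nu\Big\}\le\mathcal R_S(P)\le\rho(P). \tag{14}$$

The bound with $\sqrt2$ is the sharp Khintchine inequality $\mathbb E|\sum_i\varepsilon_ig_i|\ge\|g\|_2/\sqrt2$ for random signs (Szarek, 1976). The other two inequalities follow from Jensen's inequality.

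*Proof of (a).* Theorem 1 with $F=\|\cdot\|_2$ gives $\rho(P)\le\rho_s(S)$, with equality for $v=\gamma x$. It remains to bound $\rho_s(S)$. Take $g_i=\varphi_s(\cdot-x_i)$. The Cauchy–Schwarz inequality and (13) give

$$\int\|g\|_2\le\Big(\int\max_ig_i\Big)^{1/2}\Big(\int\sum_ig_i\Big)^{1/2}\le\sqrt N\,e^{w(S)/(2s)}.$$

The Cauchy–Schwarz inequality with the weight $\varphi_s$ gives

$$\int\|g\|_2\le\Big(\sum_i\int\frac{g_i^2}{\varphi_s}\Big)^{1/2}\le\sqrt N\,e^{R^2/(2s^2)}.$$

*Proof of (b).* By (a) and (14), it suffices to study $g_i=\varphi_s(\cdot-x_i)$. For this we use the information-density method (Han & Verdú, 1993). Let

$$\bar g=\mathbb Eg_1,\qquad Y=x_1+sZ,\qquad\iota=\log\frac{g_1(Y)}{\bar g(Y)}.$$

The variable $\iota$ is a sum of $d$ i.i.d. integrable terms of mean $I_*$. Hence $\iota/d\to I_*$ in probability.

For $M>0$, split each $g_i$ according to whether $g_i\le M\bar g$. The part below the threshold has second moment at most $M\bar g^2$ at each point. Use Jensen's inequality on that part, and $\|\cdot\|_2\le\|\cdot\|_1$ on the other. This gives

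$$\mathbb E\rho_s(S)\le\sqrt{M/N}+\mathbb P(\iota>\log M).$$

If $\alpha>I_*$, both terms tend to zero for $\log M=d(\alpha+I_*)/2$.

For the converse, take $v=\gamma x$ and use $\max_ig_i\ge\sum_ig_i^2/\sum_ig_i$ in (14). Symmetry and Jensen's inequality in $x_2,\dots,x_N$ give

$$\mathbb E\mathcal R_S(P)\ge\mathbb E\frac{g_1(Y)}{\sum_ig_i(Y)}\ge\mathbb E\frac{e^\iota}{e^\iota+N-1}.$$

This tends to $1$ if $\alpha<I_*$. Since $\mathcal R_S(P)\le1$, the claim follows.

*Proof of (c).* Start the network at $x_J$, and let $q$ be the posterior law of $J$ given $X_T$. Then $\rho(P)=\mathbb E\|q\|_2$. The set $A=\{i:q_i>N^{-1/2}\}$ has at most $\sqrt N$ elements. Therefore

$$\|q\|_2\le N^{-1/4}+q(A),\qquad\mathrm{KL}(q\,\|\,\mathrm{Unif})\ge\tfrac12q(A)\log N-\log2.$$

The second inequality is data processing for the indicator of $A$. The expected relative entropy equals $I(J;X_T)$, which is at most $I(J;x_J+sZ)$ by Theorem 1. This proves the upper bound. Moreover,

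$$I(J;x_J+sZ)\le\frac1N\sum_i\mathrm{KL}\big(\mathcal N(x_i,s^2I)\,\|\,\mathcal N(0,s^2I)\big)\le\frac{R^2}{2s^2}.$$

For the lower bound, take $x_i=e_i\in\mathbb R^N$. Apply Lemma 4 with $b(x)=-x/2$, $\beta(x)=x$ and $\sigma=1$. The limiting output for the input $e_i$ is

$$e^{\zeta-r}e_i+Z,\qquad\zeta\sim\mathcal N(0,r).$$

Put $\lambda=16\log N$ and $r=\frac12\log\lambda$. The standard Gaussian tail bound gives

$$\mathbb P\big(e^{\zeta-r}\ge\sqrt\lambda\big)=1-\Phi\big(\sqrt{2\log\lambda}\big)\ge\frac{c'}{\lambda\sqrt{\log\lambda}}$$

for a universal $c'>0$. Given this event, coordinate $i$ is the largest with probability at least $1-Ne^{-\lambda/4}\ge\frac12$.

The convergence in Lemma 4 is in total variation. So for some $(1,0)$-network, the largest output coordinate identifies $i$ with probability at least $c'/(4\lambda\sqrt{\log\lambda})$, for every $i$. The quantity $N^{-1}\int\max_ig_i\,d\nu$ is the best average probability of identifying $i$. By (14), $\mathcal R_S(P)\ge c'/(4\lambda\sqrt{\log\lambda})$, which is the stated lower bound. ∎
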